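# Near-Optimal Fixed Scan Patterns for Coordinate Descent in Quadratic Bayesian Tomography

Claude

*Autonomous unpublished manuscript*

## Abstract

The speed of iterative coordinate descent (ICD, or Gauss–Seidel) in tomography depends on the order in which pixels are visited. The choice of pattern has been an open problem for both sequential and parallel updates. We give a pattern that is optimal up to a subpolynomial factor for the unconstrained quadratic model. The model has an $n\times n$ image, $n$ parallel-beam views, weights of bounded dynamic range, and a Gaussian Markov prior comparable to the data term at the pixel scale.

An explicit permutation of the image rows, repeated in every sweep, halves the objective gap from any start in $n^{o(1)}$ sweeps, although the condition number has order $n$. For smooth weights the construction gives $(\log n)^{O(1)}$ sweeps. The bounds persist with $P\le n$ processors, while every non-adaptive schedule of separable quadratic majorizing updates needs $\Omega(n^2/P+n)$ parallel steps.

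Familiar fixed patterns can be polynomially slower. Up to logarithms, a random order drawn once needs at least $n^2$ sweeps with high probability, widely spaced lattices with $P\le n$ need at least $P$, and the raster scan with constant weights needs at least $n^{1/3}$. All bounds are asymptotic and concern the worst initial image.

## 1 Introduction

Iterative coordinate descent computes a maximum *a posteriori* (MAP) reconstruction by optimizing one pixel at a time [2, 3]. Zheng, Saquib, Sauer and Bouman [1] showed that any set of pixels may be updated simultaneously if the objective is replaced by a separable substitute of De Pierro's type [4]. A related algorithm is due to Fessler et al. [5].

These methods converge for any order of visits, but their speed depends on it. The experiments in [1], like those in [6], favored a pseudo-random scan, and decimated patterns also helped. The authors of [1] suggested placing simultaneously updated pixels as far apart as possible. They left the optimal pattern open in both the sequential and the parallel case.

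The ordering problem for Gauss–Seidel is classical [7], but general theory says little about it here. The tomographic Hessian, scaled to unit diagonal, has extreme eigenvalues of order $1$ and $n$. Oswald [8] bounded the rate for every order, and Oswald and Zhou [9] removed a logarithm by choosing the order well. In our setting their bound is $O(n^2)$ sweeps, or $O(n)$ with tuned under-relaxation. We know of no better guarantee for a fixed order on this problem. Worst-case examples [10, 11] show that a substantial improvement must use more than the extreme eigenvalues.

Other algorithms avoid the difficulty. Drawing every pixel independently halves the expected gap in $O(n^2)$ updates [12], and such sampling parallelizes well [13, 14]. Reshuffling in each sweep repairs a known worst case of the cyclic method [15]. Preconditioners [16] and multigrid [17] change the update directions. The question addressed here is whether ordinary ICD can come close to resolution-independent convergence while visiting each pixel once per sweep, always in the same order.

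We show that it can, on the quadratic model of Section 2. Our pattern is a raster scan in which pairs of adjacent rows are pulled apart in time, over a hierarchy of distances. The table lists the number of sweeps needed to halve the gap, with logarithmic factors omitted from the lower bounds.

| Fixed pattern | Restrictions | Sweeps |
|---|---|---|
| Probe scan (Theorem 1) | $P\le n$ | at most $\exp O(\sqrt{\log n\log\log n})$ |
| Probe scan (Theorem 1) | $P\le n$, smooth weights | at most $(\log n)^{O(1)}$ |
| Lattices of [1] (Theorem 3) | $P\le n$ | at least $P$ |
| Random order drawn once (Theorem 3) | $P=1$, with high probability | at least $n^2$ |
| Raster (Theorem 4) | $P=1$, constant weights | at least $n^{1/3}$ |

Theorem 2 supplies a nearly matching lower bound for all non-adaptive patterns. It also shows that linear speed-up ends at about $n$ processors.

Several ingredients are known. The Radon transform measures the Sobolev norm of order $-1/2$ [18], and Haar expansions describe that norm up to logarithms [19]. Bisection of a triangular matrix is the standard tool behind estimates such as [8]. Contraction that appears only after several steps is called hypocontractivity [20]. Multilevel orders have been used for the projection views in row-action methods [21], and our lower bound for random orders exploits the mechanism of [10, 15]. The paired rows and their analysis are, to our knowledge, new.

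## 2 Coordinate Descent on the Quadratic Model

Let $n=2^m\ge4$, $N=n^2$ and $\lambda=m+1$. Pixels are unit squares indexed by $p=(p_1,p_2)\in\{0,\dots,n-1\}^2$, and $p_2$ is the row of $p$. The usual quadratic approximation of the Poisson likelihood [1, 2], with a Gaussian prior, gives
$$\Phi(x)=\tfrac12(y-Ax)^tD(y-Ax)+\tfrac12x^t\Gamma x,\qquad H=A^tDA+\Gamma .$$
We minimize without constraints. If $e$ is the difference between $x$ and the minimizer, the objective gap is $\frac12\|e\|_H^2$, where $\|e\|_H^2=e^tHe$.

The *tomographic model* is specified as follows, with $\kappa_0\ge1$ independent of $n$.

- There are $n$ views $\theta=0,\pi/n,\dots,(n-1)\pi/n$. Each is divided into strips $b\le\xi\cdot(\cos\theta,\sin\theta)<b+1$, $b\in\mathbb Z$. An entry of $A$ is $n^{-1/2}$ times the area common to a strip and a pixel.
- The matrix $D$ is diagonal, with arbitrary entries in $[\kappa_0^{-1},\kappa_0]$.
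- The prior is $x^t\Gamma x=\sum b_{pp'}(x_p-x_{p'})^2$, summed over pairs in the eight-point neighborhood. Here $0\le b_{pp'}\le\kappa_0$, and $b_{pp'}\ge\kappa_0^{-1}$ for horizontal and vertical pairs.

The weights are *smooth* if strip $(\theta,b)$ has weight $\psi(\theta,b/n)$. Here $\psi$ is a fixed $C^2$ function, bounded together with its first two derivatives, with $\psi(\theta+\pi,-s)=\psi(\theta,s)$.

Only a few properties of $H$ will matter. Write $\|\cdot\|$ for the Euclidean norm and its operator norm. Let $\Pi_k$ average an image over the dyadic squares $Q$ of side $2^k$, and set
$$E_k(u)=2^k\|\Pi_ku\|^2=2^{-k}\sum_Q\Big(\sum_{p\in Q}u_p\Big)^2,\qquad \|u\|_*^2=\sum_{k=0}^mE_k(u).$$
Thus $\|u\|\le\|u\|_*$. Throughout Sections 3 and 4, $H$ is any symmetric matrix that satisfies the following two conditions for some $\kappa\ge\lambda$.

**(H1)** $\kappa^{-1}\|u\|_*^2\le\|u\|_H^2\le\kappa\|u\|_*^2$ for all $u$.

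**(H2)** $|H_{pp'}|\le\kappa(1+|p-p'|)^{-1}$.

The polylogarithmic bound uses one more condition.

**(H3)** $H=H^s+H^r$ with $\|H^r\|\le\kappa$, and whenever $|p-\tilde p|=|p'-\tilde p'|=1$,
$$|H^s_{pp'}-H^s_{\tilde pp'}|\le\frac{\kappa}{(1+|p-p'|)^2},\qquad |H^s_{pp'}-H^s_{\tilde pp'}-H^s_{p\tilde p'}+H^s_{\tilde p\tilde p'}|\le\frac{\kappa}{(1+|p-p'|)^3}.$$

The Appendix verifies these conditions.

**Proposition.** *For $n$ above an absolute constant, the tomographic model satisfies (H1) and (H2) with $\kappa=C\kappa_0\lambda^2$. With smooth weights it also satisfies (H3), with $C$ depending on $\psi$.*

Unless stated otherwise, $C$ denotes an absolute constant, and $X\lesssim Y$ means $X\le\kappa^CY$. In the tomographic model this notation hides a power of $\log n$. We often use Schur's test: a matrix whose absolute row and column sums are at most $R$ has norm at most $R$. By (H2), for every pixel $p$ and every image row $j$,
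$$\sum_{p'\text{ in row }j}|H_{pp'}|\le2\kappa\lambda. \tag{1}$$

A *step* updates a group $S$ of at most $P$ pixels simultaneously:
$$e_p\leftarrow e_p-(He)_p/d_p,\qquad p\in S. \tag{2}$$
We require
$$H_{SS}\preceq\operatorname{diag}(d_p)_{p\in S},\qquad d_p\le9\kappa^2. \tag{3}$$
The first condition says that the separable substitute majorizes the objective. It holds for the standard choice
$$d_p=\sum_{p'\in S}|H_{pp'}|. \tag{4}$$
For a single pixel, (4) gives exact coordinate minimization. For a group containing no neighbors, it is the rule of [1, eq. (29)] with the prior included. By (1), it satisfies (3) whenever $S$ lies in one row.

A *fixed pattern* is an ordered partition of the pixels into groups, and a *sweep* updates each group once. Let $G$ be the error map of a sweep, and let $\Delta=e-Ge$ be its update. Define $M_{pp}=d_p$, define $M_{pp'}=H_{pp'}$ if $p'$ belongs to an earlier group than $p$, and set the other entries of $M$ to zero. Then (2) reads
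$$M\Delta=He. \tag{5}$$
The matrix $M+M^t-H$ is block diagonal with blocks $2\operatorname{diag}(d_p)-H_{SS}$. Since $d_p\ge H_{pp}\ge\kappa^{-1}$,
$$\kappa^{-1}\|\Delta\|^2\le\|e\|_H^2-\|Ge\|_H^2=\Delta^t(M+M^t-H)\Delta\le18\kappa^2\|\Delta\|^2. \tag{6}$$
In particular $\|\Delta\|_H\le2\|e\|_H$, so $\|\Delta\|_*\lesssim\|e\|_*$. The *halving time* $T$ is the least integer such that $\|G^Te\|_H^2\le\frac12\|e\|_H^2$ for all $e$.

A contraction estimate for a single sweep cannot prove our result. For any pattern, choose $e$ in (5) so that $\Delta$ is the constant image $\mathbf 1$. Then $\|e\|_H^2\gtrsim nN$, while the decrease in (6) is $\lesssim N$. We will therefore study two consecutive sweeps.

## 3 A Provably Fast Fixed Scan

### 3.1 Description of the Probe Scan

The scan has two parameters $K\ge16$ and $L\ge2$, both powers of two. A *probe scale* is a number $\ell=2^k$ with $4L\le\ell\le n$.

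Row $i$ is a *probe of scale $\ell$* if $4\lfloor i/4\rfloor$ is an odd multiple of $\ell/L$. Its *type* is $i\bmod4$. A row has at most one scale. Each dyadic interval of $2\ell/L$ rows contains exactly one probe of scale $\ell$ of each type.

Let $\mathcal T^0_\ell$ be the tiling of the integers by the intervals $[cK\ell,(c+1)K\ell)$, $c\in\mathbb Z$. Let $\mathcal T^1_\ell$ be its shift by $K\ell/2$. Each row receives a key $t(i)$.

- Suppose $i$ is a probe of scale $\ell$ and type $2a$ or $2a+1$, and let $[i_0,i_1)$ be the tile of $\mathcal T^a_\ell$ containing it. Then $t(i)=i_0$ for type $2a$, and $t(i)=i_1$ for type $2a+1$.
- For every other row, $t(i)=i$.

Rows are visited in increasing order of key, with ties broken by row number. Each row is divided into groups in any fixed way. With $P\le n$ processors, a sweep can be done in $n\lceil n/P\rceil$ steps.

The idea is that a smooth error produces nearly the same gradient on two adjacent rows. One of them is visited before a tile is processed and the other afterward. Both updates can be small only if processing the tile changed the gradient there very little.

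**Theorem 1.** *Assume (H1), (H2) and (3). In each case below there are parameters $K,L$, depending only on $n$ and $\kappa$, for which the probe scan satisfies*
$$\|G^2e\|_H^2\le(1-1/B)\,\|e\|_H^2\qquad\text{for all }e.$$

*(a) In general, $B\le\kappa^C\exp\big(C\sqrt{\log n\,\log\kappa}\big)$.*

*(b) If (H3) also holds, $B\le\kappa^C$.*

*Hence in the tomographic model $T\le\exp O(\sqrt{\log n\log\log n})$, and $T\le(\log n)^{O(1)}$ for smooth weights.*

The proof occupies Sections 3.2–3.5. No implied constant depends on $K$ or $L$.

### 3.2 Bounds on the Sweep Matrix

For an interval $I$ of rows, let $u_I$ equal $u$ on $I$ and zero elsewhere. We first bound the cost of cutting an image into such strips.

Let $J$ range over the dyadic intervals of length $2^h$. For $k\le h$ we have $\sum_JE_k(u_J)=E_k(u)$. For $k>h$, a square of side $2^k$ meets the strip $J$ in at most $2^{k-h}$ squares of side $2^h$. Cauchy–Schwarz then gives $E_k(u_J)\le E_h(u_J)$. Hence $\sum_J\|u_J\|_*^2\le\lambda\|u\|_*^2$. The case $h=0$ also shows that
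$$\|u\|_*^2\le\lambda\|u\|^2\quad\text{if }u\text{ is supported on one row}. \tag{7}$$

Every interval is a disjoint union of at most $2\lambda$ dyadic intervals. If a family of intervals covers each row at most $q$ times, each dyadic interval is used at most $q$ times in these decompositions. Therefore $\sum_I\|u_I\|_*^2\le2\lambda^3q\|u\|_*^2$.

Now take a partition of the rows into intervals, and consider $\sum_{I'<I}\langle Hu_{I'},w_I\rangle$. Bisect the list of intervals recursively. There are at most $m$ generations, and each pair $I'<I$ is separated exactly once. One generation contributes a sum $\sum\langle Hu_U,w_V\rangle$ in which the intervals $U$ are disjoint, as are the intervals $V$. Each such sum is bounded by (H1), Cauchy–Schwarz and the preceding estimate. This proves the following lemma.

**Lemma 1.** *If a family of intervals covers each row at most $q$ times, then $\sum_I\|u_I\|_*^2\lesssim q\|u\|_*^2$. For a partition into intervals,*
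$$\Big|\sum_I\langle Hu_I,w_I\rangle\Big|+\Big|\sum_{I'<I}\langle Hu_{I'},w_I\rangle\Big|\lesssim\|u\|_*\|w\|_* .$$

Let $U_i$ be the closed interval with endpoints $i$ and $t(i)$. A probe of scale $\ell$ has $|t(i)-i|\le K\ell$, and probes of one scale and type are $2\ell/L$ apart. Each integer therefore lies in at most
$$4\lambda(KL+1)+1\le q:=5\lambda KL$$
of the intervals $U_i$. We fix this value of $q$.

For $p$ in row $i$ and $p'$ in row $j$, define three matrices by multiplying $H_{pp'}$ by the following factors, where brackets denote indicators:
$$M_0:\ [j<i],\qquad M_1:\ [j<t(i)]-[j<i],\qquad M_2:\ [t(j)<i]-[j<i].$$
Put $M_3=M-M_0-M_1-M_2$.

Lemma 1 gives $|\langle M_0u,w\rangle|\lesssim\|u\|_*\|w\|_*$. On row $i$, the vector $M_1u$ equals $\pm Hu_{V_i}$ for an interval $V_i\subseteq U_i$. By Lemma 1 and (7),
$$|\langle M_1u,w\rangle|\le\kappa\sum_i\|u_{V_i}\|_*\|w_{\{i\}}\|_*\lesssim\sqrt q\,\|u\|_*\|w\|.$$
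The same argument applied to the transpose gives $|\langle M_2u,w\rangle|\lesssim\sqrt q\,\|u\|\|w\|_*$.

For $i\ne j$, the factor multiplying $H_{pp'}$ in $M_3$ is
$$[j\text{ is visited before }i]-[j<t(i)]-[t(j)<i]+[j<i].$$
If $U_j$ contains neither $i$ nor $t(i)$, the first two terms cancel, and so do the last two. If $U_i$ contains neither $j$ nor $t(j)$, the first and third cancel, and so do the second and fourth. The factor is thus nonzero for at most $2q$ values of $j$ for each $i$, and for at most $2q$ values of $i$ for each $j$. Including the terms with $i=j$, Schur's test with (1) and (3) gives $\|M_3\|\lesssim q$. Collecting these bounds yields the next lemma.

**Lemma 2.** *Let $M^\circ=M_0+M_1$, the matrix with entries $[j<t(i)]H_{pp'}$. Then*
$$|\langle(M-M^\circ)u,w\rangle|\lesssim q\|u\|\|w\|_*, \tag{8}$$
$$|\langle Mu,w\rangle|\lesssim\|u\|_*\|w\|_*+q\|u\|_*\|w\|+q\|u\|\|w\|_*. \tag{9}$$

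The first term of (9) does not contain $q$. This will allow us to choose $L$ large.

### 3.3 What the Probes Measure

Fix an error $e$ with update $\Delta$, and put
$$\varepsilon=L^{-1/2}\|e\|_*+q\|\Delta\|.$$
Fix also a probe scale $\ell=2^k$, a tiling $\mathcal T^a_\ell$, and an image $g$ with $\Pi_kg=g$. Write $2^h=2\ell/L$. Let $v^-$ equal $2^hg$ on the probes of scale $\ell$ and type $2a$, and zero elsewhere. Define $v^+$ in the same way with type $2a+1$.

Both images approximate $g$. Indeed $\Pi_hv^\pm=g$, so $E_j(v^\pm-g)=0$ for $j\ge h$. For $j<h$, a square of side $2^j$ meets at most one row of the support of $v^\pm$. Hence
$$E_j(v^\pm-g)\le E_j(v^\pm)\le\|v^\pm\|^2=2^h\|g\|^2=\frac2LE_k(g).$$
It follows that
$$\|v^\pm-g\|_*\lesssim L^{-1/2}\|g\|_*. \tag{10}$$

With $I,I'$ ranging over the tiles, define
$$\operatorname{Diag}(w)=\sum_I\langle H\Delta_I,w_I\rangle,\qquad \operatorname{Low}(w)=\sum_{I'<I}\langle H\Delta_{I'},w_I\rangle .$$
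The choice of keys gives
$$\langle M^\circ\Delta,v^-\rangle=\operatorname{Low}(v^-),\qquad \langle M^\circ\Delta,v^+\rangle=\operatorname{Low}(v^+)+\operatorname{Diag}(v^+).$$
Subtract these identities and use (5). With $v=v^+-v^-$, the result is
$$\operatorname{Diag}(g)=\langle He,v\rangle-\langle(M-M^\circ)\Delta,v\rangle-\operatorname{Low}(v)-\operatorname{Diag}(v^+-g).$$
Bound the first term by (H1), the second by (8), and the last two by Lemma 1. Then (10) and $\|\Delta\|_*\lesssim\|e\|_*$ give the following.

**Lemma 3.** *For every probe scale $\ell=2^k$, each $a\in\{0,1\}$, and every $g$ with $\Pi_kg=g$,*
$$\Big|\sum_{I\in\mathcal T_\ell^a}\langle H\Delta_I,g_I\rangle\Big|\lesssim\varepsilon\|g\|_*.$$

### 3.4 Control of the Update at All Scales

We now combine the scales to bound $\|\Delta\|_*$.

*Arbitrary weights.* Write $K=2^s$ and $F_k=\sum_{j\le\min(k,m)}E_j(\Delta)$. Apply Lemma 3 with $a=0$ and $g=\Pi_k\Delta$, noting that $\|g\|_*\le\|\Delta\|_*$.

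Every dyadic square of side at most $2^{k+s}$ lies in one tile. Also, $\Delta-g$ sums to zero on every dyadic square of side $2^k$. These two facts give
$$F_{k+s}\le\sum_I\|\Delta_I\|_*^2,\qquad \sum_I\|(\Delta-g)_I\|_*^2\le F_k .$$
Sum the inequality $\|\Delta_I\|_H^2\le\|(\Delta-g)_I\|_H^2+2\langle H\Delta_I,g_I\rangle$ over the tiles. By (H1),
$$F_{k+s}\le\kappa^2F_k+\kappa^C\varepsilon\|\Delta\|_*.$$
At $2^k=4L$ we have $F_k\le8L\|\Delta\|^2\le\varepsilon\|\Delta\|_*$, whether or not $4L\le n$. After at most $\lceil m/s\rceil$ applications of the recursion, $F_k$ equals $\|\Delta\|_*^2$. Thus $\|\Delta\|_*\lesssim\kappa^{2\lceil m/s\rceil}\varepsilon$.

*Smooth weights.* Under (H3) the recursion can be avoided. Let $\delta_k=(\Pi_k-\Pi_{k+1})\Delta$ for $k<m$, and let $\delta_m=\Pi_m\Delta$. With $\ell=2^k$,
$$\Delta=\sum_k\delta_k,\qquad \|\delta_k\|_*^2\le2\ell\|\delta_k\|^2\le2\|\Delta\|_*^2 .$$
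We claim that for every $k$,
$$|\langle H\Delta,\delta_k\rangle|\lesssim\big(\varepsilon+K^{-1/2}\|\Delta\|_*\big)\|\Delta\|_*. \tag{11}$$

If $\ell<4L$, this follows from $\|\delta_k\|_*\le\sqrt{8L}\|\Delta\|\le\varepsilon$. If $\ell\ge4L$ and $K\ell\ge n$, one tile of $\mathcal T^0_\ell$ contains the image, and Lemma 3 applies directly.

Suppose then that $\ell\ge4L$ and $K\ell<n$. The middle halves of the tiles of $\mathcal T^0_\ell$ and $\mathcal T^1_\ell$ together partition the rows. Split $\delta_k$ accordingly into two parts, and let $g$ be the part belonging to $\mathcal T^a_\ell$. It is constant on dyadic squares of side $\ell$ and sums to zero on those of side $2\ell$. It satisfies $\|g\|\le\ell^{-1/2}\|\Delta\|_*$ and $\|g\|_*\le\sqrt2\|\Delta\|_*$.

Lemma 3 controls the terms of $\langle H\Delta,g\rangle$ within single tiles. The terms of $H^r$ between different tiles contribute at most $2\kappa\|\Delta\|\|g\|\lesssim\varepsilon\|\Delta\|_*$. What remains is $\operatorname{Far}(\Delta)$, where
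$$\operatorname{Far}(u)=\sum_{I'\ne I}\langle H^su_{I'},g_I\rangle.$$
All contributing pairs of pixels are at least $K\ell/4$ apart. Put $2^h=K\ell/16$ and write $\Delta=\Pi_h\Delta+\sum_{j<h}\delta_j$.

For $j<h$, take a contributing pair of dyadic squares, of sides $2\ell$ and $2^{j+1}$, with corner pixels $c$ and $c'$. Each lies in a single tile, and their sides are at most half their separation. Since $g$ and $\delta_j$ have zero sums on them, we may replace $H^s_{pp'}$ by
$$H^s_{pp'}-H^s_{cp'}-H^s_{pc'}+H^s_{cc'}.$$
Telescoping (H3) bounds this by $C\kappa\ell2^j|p-p'|^{-3}$. Schur's test gives
$$|\operatorname{Far}(\delta_j)|\lesssim\frac{2^j}K\|\delta_j\|\|g\|\le\frac{2^{j/2}}{K\sqrt\ell}\|\Delta\|_*^2\le K^{-1/2}\|\Delta\|_*^2 .$$
For the remaining term, use only $|H^s_{pp'}-H^s_{cp'}|\le C\kappa\ell|p-p'|^{-2}$. This gives
$$|\operatorname{Far}(\Pi_h\Delta)|\lesssim\ell\|\Pi_h\Delta\|\|g\|\lesssim K^{-1/2}\|\Delta\|_*^2,$$
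and (11) follows.

Summing (11) over $k$ gives $\|\Delta\|_*\lesssim\varepsilon+K^{-1/2}\|\Delta\|_*$. The last term can be absorbed when $K\ge\kappa^{C_1}$, for a sufficiently large absolute constant $C_1$. The two cases together give the following lemma.

**Lemma 4.** *We have $\|\Delta\|_*\lesssim\gamma\varepsilon$ with $\gamma=\kappa^{2\lceil m/\log_2K\rceil}$. If (H3) holds and $K\ge\kappa^{C_1}$, we may take $\gamma=1$.*

### 3.5 Contraction over Two Sweeps

Apply (9) to $\|e\|_H^2=\langle M\Delta,e\rangle$. Using either $\|\cdot\|\le\|\cdot\|_*$ or $\|\Delta\|_*\lesssim\|e\|_*$, we obtain the two estimates
$$\|e\|_*\lesssim q\|\Delta\|_*,\qquad \|e\|_*\lesssim\|\Delta\|_*+q(\|e\|+\|\Delta\|). \tag{12}$$
Inserting Lemma 4 into the second gives
$$\|e\|_*\lesssim\gamma L^{-1/2}\|e\|_*+\gamma q(\|e\|+\|\Delta\|).$$
Let $L$ be the least power of two above $\gamma^2\kappa^{C_2}$, with $C_2$ a sufficiently large absolute constant. The first term on the right is then absorbed. Thus for **every** image $u$,
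$$\|u\|_*\lesssim\gamma q\,(\|u\|+\|Gu\|). \tag{13}$$

We apply (13) to the update $u=\Delta$ itself. The update in the second sweep is $(I-G)Ge=G\Delta$. The first estimate in (12), followed by (13) and (6), gives
$$\|e\|_H^2\lesssim\gamma^2q^4\big(\|\Delta\|^2+\|G\Delta\|^2\big)\lesssim\gamma^2q^4\big(\|e\|_H^2-\|G^2e\|_H^2\big).$$
Therefore $B\le(\kappa\gamma K)^C$.

For part (a), take $\log_2K=\max\{4,\lceil\sqrt{m\log_2\kappa}\rceil\}$. Both $\log K$ and $\log\gamma$ are then $O(\sqrt{m\log\kappa}+\log\kappa)$. For part (b), take $\gamma=1$ and the least admissible $K\ge\kappa^{C_1}$. This proves Theorem 1. ∎

### 3.6 Restricted Supports and Non-Quadratic Likelihoods

Suppose that only the set $\Omega$ of pixels with centers in a given convex region is updated, as with a circular field of view. A dyadic square of side $2^k$ meets $\Omega$ in a disjoint union of maximal dyadic squares. At most $C2^{k-h}$ of these have side $2^h$, because for $h<k$ their parents meet the convex boundary. Cauchy–Schwarz gives $\|u\mathbf 1_\Omega\|_*\le C\lambda\|u\|_*$.

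Deleting the entries of $H$ between $\Omega$ and its complement therefore preserves (H1) and (H2), with $\kappa$ replaced by $C\kappa\lambda^2$. On $\Omega$, the iteration for this decoupled matrix is the restricted iteration. So Theorem 1(a) also holds for convex supports.

There is also a local consequence for a $C^2$ objective with a strictly positive minimizer $\hat x$. Consider updates $x_p\leftarrow x_p-\partial_p\Phi(x)/d_p(x)$ with $d_p$ continuous at $\hat x$. For Gaussian priors, the Poisson algorithms ICD/NR and ICD/FS of [1] have this form near $\hat x$. Since the gradient vanishes at $\hat x$, the Jacobian of a sweep there is the matrix $G$ formed from $\nabla^2\Phi(\hat x)$ and $d_p(\hat x)$. Whenever these satisfy the hypotheses of Theorem 1, its estimate holds near $\hat x$ with $2B$ in place of $B$. We claim no global rate for such objectives.

## 4 Limits of Parallel Updates and of Familiar Patterns

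### 4.1 A Lower Bound for All Non-Adaptive Schedules

Consider any sequence of steps (2) with $|S|\le P$ and $H_{SS}\preceq\operatorname{diag}(d_p)$. The groups and curvatures may vary with time, may depend on $H$, and may be random. We require only that they not depend on the error.

In the variable $H^{1/2}e$, a step is a matrix $I-R$ with $0\preceq R\preceq I$ and
$$\operatorname{tr}R=\sum_{p\in S}H_{pp}/d_p\le P.$$
For a second bound, let $u_p=1/d_p$ on $S$ and $u_p=0$ elsewhere, and put $\sigma=\sum_pu_p$. Then
$$\sigma=\sum_{p\in S}d_pu_p^2\ge\|u\|_H^2\ge\kappa^{-1}E_m(u)=\frac{\sigma^2}{\kappa n}.$$
Hence $\operatorname{tr}R\le\kappa\sigma\le\kappa^2n$.

Let $X$ be the product of $\tau$ steps. Telescoping writes $I-X$ as a sum of $\tau$ matrices $R$, each multiplied by a matrix of norm at most one. Thus $\operatorname{tr}(I-X)\le\tau\min(P,\kappa^2n)$. If the expected gap is halved from every start, then $\|\mathbb EX\|\le2^{-1/2}$ by Jensen's inequality. This forces $\operatorname{tr}(I-\mathbb EX)\ge N/4$.

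We used only $H_{pp}\le\kappa$ and $\|u\|_H^2\ge(\sum_pu_p)^2/(\kappa n)$. In the tomographic model both hold with $C\kappa_0$ in place of $\kappa$. The second follows from Cauchy–Schwarz, since each view divides the image into at most $3n$ strips.

**Theorem 2.** *Any such schedule that halves the expected gap from every start has at least $N/(4\min(P,\kappa^2n))$ steps. In the tomographic model it has $\Omega(n^2/P+n)$ steps.*

In that model, the probe scan on $\min(P,n)$ processors is therefore optimal among these schedules for every $P$, within a factor $n^{o(1)}$. For smooth weights it is optimal within a polylogarithmic factor.

### 4.2 Evenly Spread Patterns

Consider a fixed pattern satisfying (3). Suppose that its sweep can be cut, between groups, into four consecutive parts whose indicator images $z_1,\dots,z_4$ satisfy
$$\|z_a-\tfrac14\mathbf 1\|_*^2\le bN,\qquad a=1,\dots,4, \tag{14}$$
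for some $1\le b\le n$. We show that $T\gtrsim(n/b)^2$. We may assume that $n/b$ exceeds a large fixed power of $\kappa$, since otherwise the claim is trivial.

Put $u=z_1-z_3$ and $w=z_2-z_4$. Both have squared $H$-norm $\lesssim bN$. The triangular form of $M$ gives
$$\langle Mu,w\rangle=z_2^tHz_1-z_4^tHz_1+z_4^tHz_3.$$
Since $nN\le\|\mathbf 1\|_*^2\le2nN$, each of the three products differs from $\frac1{16}\mathbf 1^tH\mathbf 1$ by at most $C\kappa N\sqrt{nb}$. Hence $\langle Mu,w\rangle\gtrsim nN$.

Start from $e=H^{-1}Mu$. Then
$$\|e\|_H^2\ge\frac{\langle Mu,w\rangle^2}{\|w\|_H^2}\gtrsim\frac{n^2N}b.$$
The successive updates are $u,Gu,G^2u,\dots$, and their $H$-norms do not increase. By (6), each sweep lowers the gap by $\lesssim bN$. This proves $T\gtrsim(n/b)^2$.

The parallel pattern of [1] uses as groups the $b^2$ cosets of the lattice $b\mathbb Z^2$. Here $b$ is a power of two and $P=(n/b)^2$. For $P\le n$, rule (4) gives $d_p\le\kappa(1+8n/b^2)\le9\kappa$. In any order of the cosets, each quarter of the sweep contains exactly a quarter of every dyadic square of side $b$. Thus (14) holds.

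For a uniformly random order of single pixels, the sum of $z_a$ over a square $Q$ has mean $|Q|/4$ and variance at most $3|Q|/16$. The left side of (14) therefore has expectation at most $3N/8$. By Markov's inequality, (14) holds with $b=\lambda$ with probability at least $1-2/\lambda$.

**Theorem 3.** *Assume (H1), (H2) and rule (4).*

*(a) The lattice pattern with $P\le n$ has $T\gtrsim P$, for every fixed order of its cosets.*

*(b) A uniformly random pixel order, drawn once and reused, has $T\gtrsim n^2$ with probability at least $1-2/\lambda$.*

A lattice sweep takes $N/P$ steps, so (a) amounts to $\gtrsim N$ steps for every $P\le n$. The probe scan takes $n^{o(1)}N/P$ steps in the tomographic model. Wide spacing keeps the under-relaxation mild, as observed in [1], but repeating an evenly spread pattern creates errors that decay slowly.

### 4.3 The Raster Scan

Consider the sequential raster scan in the tomographic model with constant weights. The Appendix shows that $H^s_{pp'}=\varphi(p-p')$, where $\varphi$ is defined on $\mathbb Z^2$ and is even in each coordinate. Its second differences at $z$ are $\lesssim(1+|z|)^{-3}$.

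Let $W_{pp'}=\operatorname{sign}(p_2-p_2')\varphi(p-p')$. Then $\|2M-H-W\|\lesssim1$. Indeed, entries within a row are handled by (1). The triangular parts of $H^r$ have norm at most $m\kappa$, by the bisection used for Lemma 1.

We construct an error that a sweep nearly negates. Let $\ell=2^k$ be of order $n^{2/3}$, with $n$ large. Fix a nonzero smooth function $\chi$ supported in $[\frac14,\frac34]$, and put
$$\alpha(t)=\ell^2\chi(t/\ell),\qquad\beta(t)=\chi(t/n),\qquad e_p=\alpha''(p_1)\beta(p_2).$$
Double primes denote central second differences in the horizontal variable. Writing $\nabla$ for nearest-neighbor differences, we have $\|e\|\asymp\sqrt{\ell n}$ and $\|\nabla e\|\le C\|e\|/\ell$. Moreover,
$$(We)_p=\sum_{h=1}^{n-1}\big(\beta(p_2-h)-\beta(p_2+h)\big)\,\big(\varphi''(\cdot,h)*\alpha\big)(p_1).$$
The first factor has Euclidean norm at most $Chn^{-1/2}$. The second has norm $\lesssim h^{-2}\ell^{5/2}$. Taking a difference of either factor improves its bound by a factor $C/\ell$. Thus
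$$\|We\|\lesssim\ell^{5/2}n^{-1/2},\qquad\|\nabla We\|\lesssim\ell^{3/2}n^{-1/2}.$$

For any images $f$ and $w$, expand $w=\Pi_kw+\sum_{j<k}(\Pi_j-\Pi_{j+1})w$. The Poincaré inequality on dyadic squares gives
$$|\langle f,w\rangle|\le C\big(\ell^{-1/2}\|f\|+\ell^{1/2}\|\nabla f\|\big)\|w\|_*.$$
Taking $f=w=e$ shows that $\|e\|_*\gtrsim\ell\sqrt n$. Taking $f=We$ then shows that
$$|\langle(2M-H)e,w\rangle|\lesssim(\ell/n+\ell^{-1/2})\|e\|_*\|w\|_*.$$

Finally let $w=e+Ge$. Then $Mw=(2M-H)e$ and $\langle Mw,w\rangle\ge\frac12\|w\|_H^2$. Hence $\|w\|_H\lesssim n^{-1/3}\|e\|_H$. Since $\|G^je-(-1)^je\|_H\le j\|w\|_H$, we obtain the following.

**Theorem 4.** *In the tomographic model with constant weights, sequential ICD in raster order has $T\gtrsim n^{1/3}$.*

We do not claim that this exponent is sharp.

## 5 Conclusion

For quadratic MAP tomography with complete views, bounded weights and a prior matched to the pixel scale, the order of visits alone can remove almost all dependence of the ICD sweep count on resolution. One fixed permutation of the rows nearly attains the lower bound of $n^2/P+n$ parallel steps. A typical fixed pixel order is slower than the best one by a factor $n^{2-o(1)}$.

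The constants in our proof are too large to predict performance at clinical image sizes, and we report no experiments. It remains open whether some fixed order has a bounded halving time. Global rates for non-quadratic objectives, and for positivity constraints with irregular active sets, also remain open.

## 6 Appendix: Verification of the Tomographic Model

Identify an image $u$ with a piecewise constant function on $[0,n]^2$. Let $f_\theta(s)$ be its integral along the line $\xi\cdot\nu_\theta=s$, where $\nu_\theta=(\cos\theta,\sin\theta)$. Define
$$Q_\psi(u)=\frac1\pi\int_0^\pi\!\!\int\psi(\theta,s/n)f_\theta(s)^2\,ds\,d\theta=\frac1\pi\iint\frac{\Psi(\xi,\zeta)\,u(\xi)u(\zeta)}{|\xi-\zeta|}\,d\xi\,d\zeta,$$
where $\Psi(\xi,\zeta)$ is the weight of the line through $\xi$ and $\zeta$. By the Fourier slice theorem [18], $\hat f_\theta(\sigma)=\hat u(\sigma\nu_\theta)$. Hence $Q_1(u)$ is a constant multiple of $\int|\hat u(\omega)|^2|\omega|^{-1}d\omega$. Schur's test gives $Q_1(u)\le Cn\|u\|^2$.

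*Discretization.* We first show that for smooth weights,
$$|u^tA^tDAu-Q_\psi(u)|\le C_\psi\|u\|^2. \tag{15}$$
Both forms extend continuously to $L^2([0,n]^2)$, so we may assume for this step that $u$ is smooth and compactly supported.

Put $|f|_\pm^2=\int(|\sigma|+1/n)^{\pm1}|\hat f(\sigma)|^2d\sigma$. In polar coordinates,
$$\int_0^\pi|f_\theta|_+^2d\theta\le C\|u\|^2,\qquad\int_0^\pi|\partial_\theta f_\theta|_-^2d\theta\le C\int|\nabla\hat u|^2\le Cn^2\|u\|^2.$$
Let $X_\theta$ be either multiplication by $\psi(\theta,s/n)$ or the Fourier multiplier $\min(1,|\sigma|)$. Both are uniformly bounded in $|\cdot|_+$. For the first, this follows by interpolation between $L^2$ and the norm $(\|f'\|^2+n^{-2}\|f\|^2)^{1/2}$.

The function $Y(\theta)=\langle X_\theta f_\theta,f_\theta\rangle$ therefore satisfies
$$\int_0^\pi|Y'|\le C_\psi\int_0^\pi\big(\|f_\theta\|^2+|f_\theta|_+|\partial_\theta f_\theta|_-\big)d\theta\le C_\psi n\|u\|^2.$$
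So the average of $Y$ over the $n$ views differs from its continuous average by at most $C_\psi\|u\|^2$. In particular, the view average of $\|f_\theta\|^2$ is at most $Cn\|u\|^2$. The view average of $\int\min(1,|\sigma|)|\hat f_\theta|^2$ is at most $C\|u\|^2$.

Let $\bar f_\theta$ be the average of $f_\theta$ over each detector bin, and regard $D$ as a step function of $s$. Then $u^tA^tDAu$ is the view average of
$$\int D\bar f_\theta^{\,2}=\int Df_\theta^2-\int D(f_\theta-\bar f_\theta)^2.$$
In the first term, $D$ differs from $\psi(\theta,s/n)$ by at most $C_\psi/n$. For the second,
$$\|f-\bar f\|^2\le\int_{|h|\le1}\|f(\cdot+h)-f\|^2dh\le C\int\min(1,|\sigma|)|\hat f|^2.$$
The preceding bounds on view averages now give (15).

*Condition (H1).* Let $\delta$ have zero mean on dyadic squares of side $2^{k+1}$. The Poincaré inequality and duality give $\int|\hat\delta|^2|\omega|^{-2}\le C4^k\|\delta\|^2$. By Cauchy–Schwarz, $Q_1(\delta)\le C2^k\|\delta\|^2$. Apply this to the differences $(\Pi_k-\Pi_{k+1})u$, and apply the Schur bound to $\Pi_mu$. The result is $Q_1(u)\le C\lambda\|u\|_*^2$. Using (15) with $\psi=1$,
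$$\|u\|_H^2\le C\kappa_0(\|Au\|^2+\|u\|^2)\le C\kappa_0\lambda\|u\|_*^2.$$

For the converse, let $g=\Pi_ku$. Then $\|g(\cdot+h)-g\|^2\le C\min(1,2^{-k}|h|)\|g\|^2$ for $h\in\mathbb R^2$. Integrating against $|h|^{-3}$ over $|h|\ge1$ gives
$$\int\min(1,|\omega|)|\hat g|^2\le C(k+1)2^{-k}\|g\|^2.$$
Apply Cauchy–Schwarz in frequency to $\|g\|^2=\langle u,g\rangle$, and then use (15):
$$E_k(u)\le C(k+1)\big(Q_1(u)+\|u\|^2\big)\le C(k+1)\big(\|Au\|^2+\|u\|^2\big). \tag{16}$$
The discrete Poincaré inequality gives
$$\|u\|^2\le2^{-k}E_k(u)+C4^k\kappa_0\,u^t\Gamma u.$$
Insert (16) with $k$ a sufficiently large absolute constant, and absorb the term in $\|u\|^2$. This yields $\|u\|^2\le C\kappa_0\|u\|_H^2$. Summing (16) over $k$ now gives $\|u\|_*^2\le C\kappa_0\lambda^2\|u\|_H^2$.

*Condition (H2).* Pixels $p$ and $p'$ can meet the same strip only if $|(p-p')\cdot\nu_\theta|\le3$. This occurs for at most $Cn/(1+|p-p'|)$ views, and each contributes at most $\kappa_0/n$. The prior has bounded entries and range. Thus (H2) holds with the constant $C\kappa_0$.

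*Condition (H3).* Let $H^s$ be the matrix of $Q_\psi$ in the pixel basis. By (15), $\|H-H^s\|\le C_\psi+C\kappa_0$.

Consider the angle and the scaled offset $s/n$ of the line through $\xi$ and $\zeta$. Their derivatives of order $r=1,2$ are $O(|\xi-\zeta|^{-r})$. The derivatives of order $r$ of the kernel of $Q_\psi$ are therefore $O(|\xi-\zeta|^{-1-r})$. Integration over pixels gives the difference bounds in (H3) for $|p-p'|\ge10$. For closer pixels, boundedness of the entries suffices. This proves the Proposition. ∎

For constant $\psi$, the kernel is a multiple of $|\xi-\zeta|^{-1}$. This gives the properties of $\varphi$ used in Section 4.3.
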